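# The optimal error exponent of the first order design for the ground state of two conductors at small contrast, in dimensions two and three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two materials of conductivities $1$ and $1+\varepsilon$ are placed, in given proportions, in a bounded domain, with the aim of minimizing the first Dirichlet eigenvalue. To first order in $\varepsilon$, the better conductor should fill a sublevel set of $|\nabla u|$, where $u$ is the ground state of the Laplacian. This design is known to be optimal up to an error $O(\varepsilon^2)$. We show that, for smooth domains in dimensions two and three, the critical exponent is $7/3$. The error is $O(\varepsilon^s)$ for every $s<7/3$ and every proportion. For every $s>7/3$ there are a domain with analytic boundary and a proportion for which the error is at least $c\,\varepsilon^s$. In higher dimensions the critical exponent lies in $[9/4,7/3]$. For arbitrary bounded domains the error is $o(\varepsilon^2)$, and no better rate holds.

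## 1 Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain and let $0<m<|\Omega|$. A *design* is a measurable set $B\subset\Omega$ with $|B|=m$. If $B$ has conductivity $1+\varepsilon$ and the rest of $\Omega$ has conductivity $1$, the first eigenvalue of the mixture is
$$\lambda_\varepsilon(B)=\min_{0\ne w\in H^1_0(\Omega)}\frac{\int_\Omega(1+\varepsilon\chi_B)|\nabla w|^2}{\int_\Omega w^2}.$$
The problem is to minimize $\lambda_\varepsilon(B)$ over all designs.

A minimizer exists when $\Omega$ is a ball [2]. In general the problem has to be relaxed, as in Cox and Lipton [10]. Indeed, Casado-Díaz [6] showed that balls are the only smooth, simply connected domains with connected boundary in which a minimizer exists. It is therefore useful to have explicit designs which are nearly optimal.

Conca, Laurain and Mahadevan [9] found one for small $\varepsilon$. Let $(\lambda_0,u)$ be the first Dirichlet eigenpair of $-\Delta$. The first order term of $\lambda_\varepsilon(B)$ is minimized by
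$$B_0=\{x\in\Omega:\ |\nabla u(x)|<t\},\qquad |B_0|=m .$$
We call $B_0$ the *first order design*, and we study its error
$$\mathcal E(\varepsilon)=\lambda_\varepsilon(B_0)-\inf_{|B|=m}\lambda_\varepsilon(B).$$
The estimates of [9] give $\mathcal E(\varepsilon)=O(\varepsilon^{3/2})$. For a ball in dimension two or three, Laurain [14] went on to describe the true minimizer at small contrast.

Conca, Dambrine, Mahadevan and Quintero [8] then expanded $\lambda_\varepsilon(B)$ to second order, uniformly in $B$, in a general domain. Their result improves the bound to $\mathcal E(\varepsilon)=O(\varepsilon^2)$. Following Allaire and Gutiérrez [1], they also relaxed the second order problem, whose near minimizers depend on $\varepsilon$ and have error $O(\varepsilon^3)$. This leaves open how far the exponent $2$ can be raised or, equivalently, how much the second order model can gain over $B_0$.

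We answer this question for smooth domains in dimensions two and three, and for arbitrary bounded domains in every dimension. Section 2 relates $\mathcal E(\varepsilon)$ to the size of the set where $|\nabla u|$ is close to $t$. In Section 3 we show that the equation for $u$ limits the order of contact of $|\nabla u|$ with a constant. For smooth domains in dimensions two and three, this gives $\mathcal E(\varepsilon)=O(\varepsilon^s)$ for all $s<7/3$, with no assumption on the level $t$. In Section 4 we construct domains with analytic boundary showing that $7/3$ cannot be increased. We also show that the bound $o(\varepsilon^2)$, valid in all bounded domains, admits no rate. The examples are perforated domains, and we do not claim that $7/3$ is sharp among convex domains or simply connected planar ones.

## 2 Comparison of a design with the first order design

We write $D(x,r)$ for an open ball, $\langle h\rangle_E$ for the mean of $h$ over $E$, and $\|\cdot\|$ for the $L^2$ norm. Smooth means $C^\infty$. Constants may depend on $\Omega$ and $m$, but not on $\varepsilon$ or on the design. The eigenfunction $u$ is positive and need not be normalized.

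The function $|\nabla u|^2$ is analytic in $\Omega$, and it is not constant by Lemma 3.3 below. Its level sets are therefore null, so $t>0$ and $B_0$ are well defined. We put
$$g=|\nabla u|^2-t^2,\qquad \chi_0=\chi_{B_0}.$$

### 2.1 The second order expansion

For $\theta\in L^\infty(\Omega)$, let $\lambda_1(\theta)=\|u\|^{-2}\int\theta|\nabla u|^2$, and let $v(\theta)\in H^1_0(\Omega)$ solve
$$-\Delta v-\lambda_0v=\lambda_1(\theta)u+\operatorname{div}(\theta\nabla u),\qquad \int uv=0. \tag{2.1}$$
Define
$$Q(\theta)=-\int\theta\,\nabla u\cdot\nabla v(\theta)=\int|\nabla v(\theta)|^2-\lambda_0v(\theta)^2,\qquad \lambda_2(\theta)=-\|u\|^{-2}Q(\theta).$$
The bilinear form $-\int\theta\nabla u\cdot\nabla v(\theta')$ is symmetric. Since $\lambda_0$ is simple,
$$0\le Q(\theta)\le C\int\theta^2|\nabla u|^2. \tag{2.2}$$

We use two results of [8]. The first [8, Proposition 2.2] states that, for small $\varepsilon$ and uniformly in $B$,
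$$\lambda_\varepsilon(B)=\lambda_0+\varepsilon\lambda_1(\chi_B)+\varepsilon^2\lambda_2(\chi_B)+O(\varepsilon^3). \tag{2.3}$$
The second [8, Theorem 3.1] identifies the weak-$*$ relaxation of $\lambda_1+\varepsilon\lambda_2$ as
$$F_\varepsilon(\theta)=\lambda_1(\theta)+\varepsilon\lambda_2(\theta)-\varepsilon\|u\|^{-2}\int\theta(1-\theta)|\nabla u|^2 .$$
In particular, if $0\le\theta\le1$ and $\int\theta=m$, then
$$\inf_{|B|=m}\lambda_\varepsilon(B)\le\lambda_0+\varepsilon F_\varepsilon(\theta)+C\varepsilon^3 . \tag{2.4}$$
No boundary regularity is needed. Estimate (2.3) uses only the spectral gap. We apply (2.4) only when $\theta=\chi_0$ outside a compact subset of $\Omega$, and it then follows by lamination inside that subset.

Let $\varphi=\theta-\chi_0$. Then $\int\varphi=0$, $\varphi g=|\varphi||g|$, and $\theta(1-\theta)=(1-2\chi_0)\varphi-\varphi^2$. Set
$$v_0=v(\chi_0),\qquad H=\nabla u\cdot(\nabla v_0+\chi_0\nabla u).$$
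Expanding the quadratic functional $F_\varepsilon$ at $\chi_0$ gives
$$\|u\|^2\big(F_\varepsilon(\theta)-F_\varepsilon(\chi_0)\big)=(1-\varepsilon)\int|\varphi||g|+2\varepsilon\int\varphi H+\varepsilon\int\varphi^2|\nabla u|^2-\varepsilon Q(\varphi). \tag{2.5}$$

### 2.2 Two consequences

**Lemma 2.1.** *There are $c,C>0$ such that, with $G=C(1+|\nabla v_0|^2)$, every design $B$ satisfies, for small $\varepsilon$,*
$$\lambda_\varepsilon(B)-\lambda_\varepsilon(B_0)\ge c\,\varepsilon\int_{B\triangle B_0}(|g|-\varepsilon G)-C\varepsilon^3 .$$

**Proof.** Take $\theta=\chi_B$ in (2.5). By (2.2) and the inequality $|\nabla u|^2\le t^2+|g|$, the sum of the last three terms is at least $-C\varepsilon\int_{B\triangle B_0}(1+|g|+|\nabla v_0|^2)$. Absorb the term containing $|g|$ into the first term of (2.5), and apply (2.3). ∎

**Lemma 2.2.** *Normalize $u$ so that $t=1$, and let $\varepsilon$ be small. Let $E_-\subset B_0$ and $E_+\subset\Omega\setminus B_0$ have positive measure and be relatively compact in $\Omega$. Suppose that*
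$$|g|\le\varepsilon/4\ \text{ on }E_-\cup E_+,\qquad \langle H\rangle_{E_-}-\langle H\rangle_{E_+}\ge\tfrac12 .$$
*Then $\mathcal E(\varepsilon)\ge c\,\varepsilon^2\min(|E_-|,|E_+|)-C\varepsilon^3$, with $c,C>0$ independent of $E_\pm$.*

**Proof.** Put $b=\min(|E_-|,|E_+|)$ and
$$\varphi=\frac b{16}\Big(\frac{\chi_{E_+}}{|E_+|}-\frac{\chi_{E_-}}{|E_-|}\Big).$$
Then $\theta=\chi_0+\varphi$ is admissible in (2.4). We have $Q\ge0$, and $|\nabla u|^2\le2$ on $E_\pm$. Hence the right side of (2.5) is at most $b\varepsilon(\frac1{32}-\frac1{16}+\frac1{64})=-b\varepsilon/64$. We conclude by (2.3) and (2.4). ∎

## 3 Upper estimates of the error

**Theorem 3.1.** *For every bounded domain $\Omega\subset\mathbb R^N$ and every $m\in(0,|\Omega|)$, we have $\mathcal E(\varepsilon)=o(\varepsilon^2)$. If $\Omega$ is smooth, then $\mathcal E(\varepsilon)=O(\varepsilon^s)$*

1. *for some $s>7/3$, depending on $\Omega$ and $m$, if $N=2$;*
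2. *for every $s<7/3$, if $N=3$ or if $\Omega$ is convex;*
3. *for every $s<9/4$, in all cases.*

The theorem rests on the following estimate for the distribution of $|\nabla u|$.

**Proposition 3.2.** *Let $\Omega$ be smooth and $t>0$. Then*
$$\big|\{x\in\Omega:\ |g(x)|\le\delta\}\big|\le C\delta^\gamma\qquad(\delta>0), \tag{3.1}$$
*with some $\gamma\in(1/3,1/2)$ if $N=2$, with $\gamma=1/3$ if $N=3$ or $\Omega$ is convex, and with $\gamma=1/4$ in all cases.*

### 3.1 The order of vanishing of $g$

After dilating $\Omega$ and multiplying $u$ by a constant, we may assume that $\lambda_0=t=1$. When $\Omega$ is smooth, we extend $u$ smoothly across $\partial\Omega$. The equation $\Delta u+u=0$ then holds to infinite order at boundary points.

**Lemma 3.3.** *Let $x_0\in\Omega$, or $x_0\in\overline\Omega$ if $\Omega$ is smooth. Suppose that $g$ and its derivatives up to order three vanish at $x_0$. Then:*

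1. *$D^4g(x_0)\neq0$;*
2. *$N\ge3$, and $\Omega$ is not convex;*
3. *if $N=3$, the quartic Taylor term of $g$ at $x_0$ is not a multiple of the fourth power of a linear form.*

**Proof.** We use the recursion for traces familiar from the theory of isoparametric hypersurfaces. Let $A=D^2u$, $p_k=\operatorname{tr}A^k$ and $X=\nabla u\cdot\nabla$. Differentiating $g=|\nabla u|^2-1$ gives
$$\nabla g=2A\nabla u,\qquad XA=\tfrac12D^2g-A^2 . \tag{3.2}$$
Since $p_1=-u$, it follows that
$$p_2=1+g+\tfrac12\Delta g,\qquad Xp_k=\tfrac k2\operatorname{tr}(A^{k-1}D^2g)-kp_{k+1}. \tag{3.3}$$

Let $e=\nabla u(x_0)$, a unit vector. At $x_0$ we have $Ae=0$, $p_2=1$ and $\nabla p_2=0$. The formula for $Xp_2$ then gives $p_3=0$. Put $M=D^2p_2(x_0)=\frac12D^2\Delta g(x_0)$. Applying $X$ once more, we find at $x_0$
$$M(e,e)=X^2p_2=-2Xp_3=6p_4>0 .$$
This proves the first assertion.

As $p_2=1$ and $p_3=0$, the matrix $A(x_0)$ has eigenvalues of both signs on $e^\perp$. This is impossible if $N=2$. It is also impossible if $\Omega$ is convex, because $u$ is then log-concave [4]. This proves the second assertion.

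Let $N=3$. Choose axes so that $e=e_3$ and $A(x_0)=\operatorname{diag}(\kappa,-\kappa,0)$, with $\kappa^2=1/2$. Then $M(e,e)=3$. By (3.2), $u_{113}=u_{223}=-1/2$ at $x_0$, and the other third derivatives containing the index $3$ vanish. For $i=1,2$, the relations $\partial_i\Delta u=0$ and $\partial_ip_2=0$ become
$$u_{11i}+u_{22i}=0,\qquad u_{11i}-u_{22i}=0 .$$
So the remaining third derivatives vanish too, and $|D^3u|^2=3/2$. Therefore
$$\operatorname{tr}M=\Delta p_2=2|D^3u|^2-2p_2=1 .$$
If the quartic term were a multiple of the fourth power of a linear form, $M$ would have rank at most one. Then $|M(e,e)|\le|\operatorname{tr}M|$, which contradicts $3>1$. ∎

Vanishing of order three does occur for local solutions. Let $a=\sqrt{N-1}$, and let $U$ solve
$$U''+\frac{N-1}{r}U'+U=0\ \text{ on }(0,\infty),\qquad U(a)=a,\quad U'(a)=-1 .$$
Then $U''(a)=0$ and $(r^{N-1}U'')'=r^{N-1}(a^2r^{-2}-1)U'$. Hence $U'''(a)=0$ and $U''''(a)=2/a$, so that
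$$U'(r)^2-1=-\frac2{3a}(r-a)^3+O\big((r-a)^4\big). \tag{3.4}$$
The same identity shows that $U''>0$ on any interval $(r_1,a)$ on which $U'<0$. Consequently
$$U'\le-1\quad\text{and}\quad U\ge a\qquad\text{on }(0,a]. \tag{3.5}$$

**Lemma 3.4.** *If $N=2$ and $\Omega$ is smooth, the set $Z\subset\overline\Omega$ where $g$, $\nabla g$ and $D^2g$ all vanish is finite.*

**Proof.** On $Z$, formulas (3.2) and (3.3) show that $A$ has eigenvalues $0$ and $-u$, and that $u^2=1$. Thus $Z\subset\{u=1\}$, and $Z$ is a compact analytic subset of $\Omega$.

If $Z$ is infinite, it contains an arc, by the curve selection lemma [3]. Along this arc, $u=1$, $|\nabla u|=1$, and the tangential eigenvalue of $A$ is $-1$. The arc therefore lies on a unit circle, and $\nabla u$ points to its center $x_0$. Uniqueness for the Cauchy problem and analytic continuation give $u=U(|x-x_0|)$ in $\Omega\setminus\{x_0\}$.

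Since $u=0$ on $\partial\Omega$, (3.5) shows that a closed radius joining the arc to $x_0$ does not meet $\partial\Omega$. So $x_0\in\Omega$, and $\nabla u(x_0)=0$ by radial symmetry. This contradicts $U'\le-1$. ∎

### 3.2 Proofs of the estimates

We recall the sublevel estimate of van der Corput (see [5]). If $|h^{(j)}|\ge\mu$ on an interval, then $|\{|h|\le\delta\}|\le C_j(\delta/\mu)^{1/j}$ in that interval. By Fubini's theorem, if $|\partial_e^jg|\ge\mu$ on $D(x,r)$ for some unit vector $e$, then
$$\big|\{|g|\le\delta\}\cap D(x,r)\big|\le Cr^{N-1}(\delta/\mu)^{1/j}. \tag{3.6}$$

**Proof of Proposition 3.2.** By compactness, it suffices to treat small $\delta$ in a neighborhood of each zero of $g$ in $\overline\Omega$. We take this zero as the origin. If its order is $j$, then (3.6) gives the exponent $1/j$. Lemma 3.3 therefore settles the general case and the convex case.

*The case $N=3$.* Only zeros of order four remain. Let $T=D^3g$. If the differential of $T$ at $0$ had rank at most one, the quartic term of $g$ would depend on a single linear form. Lemma 3.3 excludes this. So two components of $T$ can be taken as local coordinates, and $|T|^{-4/3}$ is integrable near $0$.

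Let $x$ be near $0$, with $\mu=|T(x)|>0$. Since $T$ is Lipschitz, some third directional derivative of $g$ has modulus at least $c\mu$ on $D(x,c\mu)$, for a fixed $c>0$. By (3.6),
$$\big|\{|g|\le\delta\}\cap D(x,c\mu)\big|\le C\mu^{5/3}\delta^{1/3}\le C\delta^{1/3}\int_{D(x,c\mu/5)}|T|^{-4/3}.$$
The set $\{T=0\}$ is null near $0$. Vitali's covering lemma now gives (3.1) with $\gamma=1/3$.

*The case $N=2$.* Zeros outside $Z$ give the exponent $1/2$. If $0\in Z$, then it is an interior zero of order three, and it is isolated in $Z$. Łojasiewicz's inequality [3] provides $L\ge1$ such that, near $0$,
$$|g|+|\nabla g|+|D^2g|\ge3c|x|^L .$$
Put $r=\delta^{1/(12L)}$ and $\mu=cr^L=c\,\delta^{1/12}>\delta$. By (3.6), the disc $D(0,r)$ contributes at most $Cr\delta^{1/3}$.

Cover the rest of the neighborhood by $O(\mu^{-2})$ discs whose radius is a small multiple of $\mu$. Suppose that one of them contains a point with $|x|\ge r$ and $|g|\le\delta$. Then a first or second directional derivative of $g$ has modulus at least $c'\mu$ throughout that disc. The total contribution of these discs is at most
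$$C\mu^{-2}\,\mu\,(\delta/\mu)^{1/2}=C\delta^{3/8}.$$
So (3.1) holds locally with $\gamma=\min\big(\frac38,\frac13+\frac1{12L}\big)$. ∎

**Proof of Theorem 3.1.** Lemma 2.1 gives
$$\mathcal E(\varepsilon)\le C\varepsilon^2\int_{\{|g|\le\varepsilon G\}}G+C\varepsilon^3 .$$
Since $G\in L^1(\Omega)$ and $g\ne0$ almost everywhere, the integral tends to zero.

If $\Omega$ is smooth, then $\chi_0\nabla u$ is bounded. The $W^{1,p}$ estimates for (2.1) give $G\in L^p(\Omega)$ for every finite $p$. Hence, for any small $\eta>0$,
$$\int_{\{|g|\le\varepsilon G\}}G\le\varepsilon^{-\eta}\big|\{|g|\le\varepsilon^{1-\eta}\}\big|+\int_{\{G>\varepsilon^{-\eta}\}}G\le C\varepsilon^{\gamma(1-\eta)-\eta}+C_\eta\varepsilon .$$
Thus $\mathcal E(\varepsilon)=O(\varepsilon^s)$ for every $s<2+\gamma$, and Proposition 3.2 completes the proof. ∎

## 4 Optimality of the estimates

**Theorem 4.1.** *Let $N\ge2$ and $s>7/3$. There are a bounded domain $\Omega\subset\mathbb R^N$ with real analytic boundary, a volume $m\in(0,|\Omega|)$ and $c>0$ such that $\mathcal E(\varepsilon)\ge c\,\varepsilon^s$ for all small $\varepsilon>0$.*

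**Theorem 4.2.** *Let $N\ge2$, and let $\omega$ be a positive function with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. There are a bounded domain $\Omega\subset\mathbb R^N$ and a volume $m\in(0,|\Omega|)$ such that*
$$\limsup_{\varepsilon\to0}\frac{\mathcal E(\varepsilon)}{\varepsilon^2\omega(\varepsilon)}=\infty .$$

These results also describe the minimal value. By (2.3),
$$\inf_{|B|=m}\lambda_\varepsilon(B)=\lambda_0+\varepsilon\lambda_1(\chi_0)+\varepsilon^2\lambda_2(\chi_0)-\mathcal E(\varepsilon)+O(\varepsilon^3).$$
So the infimum always has a Taylor expansion of order two. It may have none of order three, even when $\partial\Omega$ is analytic.

### 4.1 Perforated domains with a nearly prescribed ground state

We first choose a function, and then take its positivity set as the domain. The underlying idea, that many small holes act as a nonnegative potential, is due to Cioranescu and Murat [7]; see also Dal Maso and Mosco [11]. For the use of Runge approximation to prescribe level sets, see Enciso and Peralta-Salas [12]. The next two lemmas are proved in the Appendix.

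**Lemma 4.3.** *Let $p\in\mathbb R^N$ and $0<\rho\le1/4$. Let $\phi\in C^2(\overline{D(p,2\rho)})$ be positive, with $\Delta\phi+\phi\ge0$. There are $u_*\in C^2(\mathbb R^N)$ and $1<R<R'$ such that:*

1. *$u_*=\phi$ in $D(p,\rho)$;*
2. *$f:=\Delta u_*+u_*$ is nonnegative and supported in $\overline{D(p,2\rho)}$;*
3. *$u_*>0$ in $D_*:=D(p,R)$, $u_*<0$ for $R<|x-p|\le R'$, and $\nabla u_*\ne0$ on $\partial D_*$.*

Write $D'=D(p,R')$ and $\Sigma=D'\setminus D(p,3\rho)$.

**Lemma 4.4.** *Let $w\in L^1(D')$ satisfy $\Delta w+w=\nu$. Assume that $\nu$ is a sum of positive point masses in $\overline{D(p,2\rho)}$, of finite total mass, whose positions accumulate at most at $p$. If $\|w-u_*\|_{C^1(\Sigma)}$ is small enough, then*
$$\Omega_w=\{x\in D'\setminus\operatorname{supp}\nu:\ w(x)>0\}$$
*is a domain, relatively compact in $D'$, with first Dirichlet eigenpair $(1,w)$.*

We need three further standard facts.

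*Discretization.* Let $\Phi$ be a real radial solution of $\Delta\Phi+\Phi=\delta_0$. It belongs to $W^{1,1}_{\rm loc}$, is locally bounded above, and tends to $-\infty$ at $0$. Let $h\ge0$ be bounded, with compact support. Partition its support into small cells, and concentrate the mass of each cell at one of its points. This gives a finite atomic measure $\nu$. By continuity of translations, as the cells shrink,
$$\Phi*(\nu-h)\to0\quad\text{in }W^{1,1}_{\rm loc}(\mathbb R^N)\text{ and in }C^\infty_{\rm loc}(\mathbb R^N\setminus\operatorname{supp}h). \tag{4.1}$$

*Interpolation.* A solution of $\Delta h+h=0$ near finitely many disjoint closed balls can be approximated on them by entire solutions [15, 16]. A dense subspace of a finite-dimensional space is the whole space. Hence the jets of a given order of local solutions, at finitely many points, are matched exactly by an entire solution, which may be chosen to depend linearly on the jets.

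*Newtonian potentials.* For a bounded, compactly supported vector field $J$, let $\mathcal NJ$ be the Newtonian potential of $\operatorname{div}J$, so that $-\Delta\mathcal NJ=\operatorname{div}J$. It is bounded in terms of $\|J\|_\infty$ and the size of the support, and $\|\nabla\mathcal NJ\|\le\|J\|$. Outside the support of $J$,
$$\nabla\mathcal NJ(x)=\int K(x-\xi)J(\xi)\,d\xi,\qquad K(z)=\frac{c_N}{|z|^N}\Big(N\frac{z\otimes z}{|z|^2}-I\Big),\quad c_N>0 .$$

### 4.2 Domains with analytic boundary

We shall make the ground state agree to high order with $U(|x|)$ at two points of the sphere $|x|=a$. By (3.4), $g$ is then very flat at both points. The main work is to ensure that $H$ takes different values there, so that moving material from one point to the other lowers the eigenvalue.

**Proof of Theorem 4.1.** We may assume that $s<3$. Fix an integer $k\ge3$ with
$$\frac73+\frac{N-1}{3k-3}<s .$$

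**Step 1: the model function.** Let $p=ae_1$, $d(x)=|x|-a$ and $y=\max(x_N,0)$. We abbreviate $U(|x|)$ to $U$. For a small $\tau>0$, put
$$\phi=U+\tfrac19\tau^3y^3 .$$
Near $p$, this function is positive, of class $C^2$, and satisfies $\Delta\phi+\phi\ge0$. By (3.4),
$$g_*:=|\nabla\phi|^2-1=-\frac2{3a}\big(q_1d^3+q_2\tau^3y^3\big),\qquad \phi-a=-q_3d+\tfrac19\tau^3y^3,$$
where the $q_i$ are continuous and equal to $1$ at $p$.

Take $\rho$ small. In $D(p,\rho)$ the set $\{g_*=0\}$ is null, since $g_*$ is analytic and nonconstant on each side of $\{x_N=0\}$. In that ball, $\{g_*<0\}$ is the disjoint union of $\{\phi<a\}$ and a set $W$ with
$$\{-\tau y/2<d<0\}\cap D(p,\rho)\subset W\subset\{y>0,\ |d|\le2\tau y\}. \tag{4.2}$$

Let $S=\{d=0,\ x_N<0\}\cap D(p,\rho/2)$. For $x\in S$, define
$$\mathcal I(x)=\int_W\nabla\phi(x)\cdot K(x-\xi)\nabla\phi(\xi)\,d\xi .$$
If $\xi\in W$, then $|d(\xi)-d(x)|\le2\tau\xi_N\le2\tau|x-\xi|$. Hence $|e_1\cdot(x-\xi)|\le(2\tau+C\rho)|x-\xi|$. Also $\nabla\phi=-e_1+O(\rho)$. We fix $\tau$ and $\rho$ so small that the integrand is at most $-\frac12c_N|x-\xi|^{-N}$.

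By (4.2), $W$ contains a truncated open cone with vertex $p$, so $\int_W|p-\xi|^{-N}d\xi=\infty$. Fatou's lemma gives
$$\mathcal I(x)\to-\infty\qquad\text{as }x\to p,\ x\in S. \tag{4.3}$$

**Step 2: the choice of two points.** Let $u_*$, $f$ and $D_*$ be given by Lemma 4.3, and put $V=f/u_*$. This potential is bounded. As $u_*>0$, the pair $(1,u_*)$ is the first Dirichlet eigenpair of $-\Delta+V$ in $D_*$, and the eigenvalue is simple.

Consider any $\theta:D_*\to[0,1]$ that equals $\chi_{\{g_*<0\}}$ in $D(p,\rho)$. Let $\ell=\int_{D_*}\theta|\nabla u_*|^2/\int_{D_*}u_*^2$, and let $v_*\in H^1_0(D_*)$ solve
$$-\Delta v_*+(V-1)v_*=\ell u_*+\operatorname{div}(\theta\nabla u_*),\qquad\int u_*v_*=0. \tag{4.4}$$
Both $\ell$ and $\|v_*\|_{H^1}$ are bounded independently of $\theta$. In $D(p,\rho)$, the function
$$z=v_*+\min(\phi,a)-\mathcal N(\chi_W\nabla\phi)$$
satisfies $-\Delta z=(1-V)v_*+\ell\phi$, and $v_*-z$ is bounded. Interior estimates therefore bound $z$ in $C^1(D(p,\rho/2))$, independently of $\theta$.

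Put $H_*=\nabla u_*\cdot(\nabla v_*+\theta\nabla u_*)$. Near each point of $S$, this function is continuous, and on $S$ it equals $\nabla\phi\cdot\nabla z+\mathcal I$. By (4.3), we can fix $x_-,x_+\in S$ such that
$$H_*(x_-)-H_*(x_+)\ge2\qquad\text{for every such }\theta. \tag{4.5}$$
Let $O_\pm$ be disjoint balls centered at $x_\pm$ and compactly contained in $D(p,\rho/2)\cap\{x_N<0\}$. There $u_*=U$ and $f=0$.

**Step 3: the domains.** Let $\nu_n$ be finer and finer discretizations of $f$, and set
$$u_n=u_*+\Phi*(\nu_n-f)+h_n .$$
Here $h_n$ is an entire solution of $\Delta h+h=0$, chosen so that all derivatives of $u_n-U$ up to order $3k$ vanish at $x_\pm$. By (4.1) and interpolation, we may take $h_n\to0$ locally uniformly. For large $n$, Lemma 4.4 applies and gives a domain $\Omega_n=\Omega_{u_n}$, which contains $\overline{O_\pm}$.

We can also arrange that $0$ is a regular value of $u_n$ in $D'\setminus\operatorname{supp}\nu_n$. Indeed, the zero set is compact and avoids $x_\pm$. By interpolation, there are finitely many entire solutions which have zero $3k$-jets at $x_\pm$ and no common zero near that set. By the parametric form of Sard's theorem, adding almost any sufficiently small linear combination of them makes $0$ a regular value. We include such a combination in $h_n$. Then $\partial\Omega_n$ is real analytic.

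Let $g_n=|\nabla u_n|^2-1$ and $B_n=\Omega_n\cap\{g_n<0\}$. For large $n$ we have $0<|B_n|<|\Omega_n|$, and $B_n$ is the first order design for the volume $m=|B_n|$. Let $\ell_n$, $v_n$ and $H_n$ be the corresponding $\lambda_1(\chi_0)$, $v_0$ and $H$.

**Step 4: convergence of $v_n$.** In this step, $u_n$ and $v_n$ are extended by zero outside $\Omega_n$. The functions $u_n$ are uniformly bounded and $\|\nabla u_n\|=\|u_n\|$. By (4.1), they converge to $u_*\chi_{D_*}$ strongly in $L^2$ and weakly in $H^1$, and their gradients converge in measure.

Along a subsequence, $\chi_{B_n}$ converges weak-$*$ to a function $\theta$ of the kind considered in Step 2. Since $|\nabla u_n|<1$ on $B_n$,
$$\chi_{B_n}\nabla u_n\overset{*}{\rightharpoonup}\theta\nabla u_*,\qquad \chi_{B_n}|\nabla u_n|^2\overset{*}{\rightharpoonup}\theta|\nabla u_*|^2,\qquad \ell_n\to\ell .$$

Let $\psi\in C_c^\infty(D_*)$. Test the equation for $v_n$ with $\psi u_n$ and the equation for $u_n$ with $\psi v_n$. Subtracting gives
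$$\int(u_n\nabla v_n-v_n\nabla u_n)\cdot\nabla\psi=\ell_n\int\psi u_n^2-\int_{B_n}\big(\psi|\nabla u_n|^2+u_n\nabla u_n\cdot\nabla\psi\big). \tag{4.6}$$

Suppose first that $v_n$ is bounded in $H^1$. Any weak limit $v$ belongs to $H^1_0(D_*)$, since $\Omega_n\subset D(p,R+o(1))$. By Rellich's theorem, the left side of (4.6) tends to
$$\int(u_*\nabla v-v\nabla u_*)\cdot\nabla\psi=\int\nabla v\cdot\nabla(\psi u_*)+(V-1)v\,\psi u_* .$$
The functions $\psi u_*$ are dense in $H_0^1(D_*)$. So $v$ solves (4.4), that is, $v=v_*$.

It remains to prove the boundedness. We have $\|\nabla v_n\|^2\le\|v_n\|^2+C\|\nabla v_n\|$, so it suffices to bound $\|v_n\|$. If $\|v_n\|\to\infty$ along a subsequence, apply the preceding argument to $v_n/\|v_n\|$. It yields a nonzero solution of $-\Delta v+(V-1)v=0$ in $H^1_0(D_*)$ that is orthogonal to $u_*$. This is impossible. Thus $v_n\rightharpoonup v_*$ in $H^1$.

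**Step 5: the function $H_n$ near $x_\pm$.** By Step 3, there are positive numbers $\eta_n\to0$ such that
$$|u_n-U|+|g_n-g_*|\le\eta_n^3|x-x_\pm|^{3k}\qquad\text{in }O_\pm . \tag{4.7}$$
We work in one of the two balls. Both $g_n$ and $u_n-a$ have the sign of $-d$ outside the cusp
$$Z_n=\{x\in O_\pm:\ |d(x)|\le C\eta_n|x-x_\pm|^k\},$$
which satisfies
$$|Z_n\cap D(x_\pm,r)|\le C\eta_nr^{N-1+k}. \tag{4.8}$$
The field $J_n=\chi_{O_\pm}(\chi_{B_n}-\chi_{\{u_n<a\}})\nabla u_n$ is therefore uniformly bounded and vanishes outside $Z_n$. Put
$$z_n=v_n+\min(u_n,a)-\mathcal NJ_n .$$
In $O_\pm$ we have $-\Delta z_n=v_n+\ell_nu_n$, and $v_n-z_n$ is uniformly bounded. By interior estimates and Step 4, $z_n\to v_*+\min(U,a)$ in $C^1_{\rm loc}(O_\pm)$. Hence
$$H_n=\nabla u_n\cdot(\nabla z_n+\nabla\mathcal NJ_n)\ \text{ in }O_\pm\setminus Z_n,\qquad (\nabla u_n\cdot\nabla z_n)(x_\pm)\to H_*(x_\pm). \tag{4.9}$$

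For small $r$, define
$$E_\pm=\{x\in D(x_\pm,r):\ r^{k-1}<\mp d(x)<2r^{k-1}\}.$$
These sets avoid the cusps, so $E_-\subset B_n$ and $E_+\subset\Omega_n\setminus B_n$. Moreover, using (4.7),
$$|E_\pm|\ge cr^{N+k-2},\qquad |g_n|\le C_1r^{3k-3}\ \text{ on }E_\pm . \tag{4.10}$$

Split $J_n$ into its parts inside and outside $D(x_\pm,2r)$. By the $L^2$ bound and (4.8), the first part contributes at most $C(r^{N-1+k}/|E_\pm|)^{1/2}\le Cr^{1/2}$ to $\langle|\nabla\mathcal NJ_n|\rangle_{E_\pm}$. By the kernel formula and a dyadic summation of (4.8), the second contributes at most
$$C\int_{Z_n}|\xi-x_\pm|^{-N}d\xi\le C\eta_n .$$
The constants do not depend on $n$. In view of (4.5) and (4.9), we can fix $n$ so that
$$\langle H_n\rangle_{E_-}-\langle H_n\rangle_{E_+}\ge1\qquad\text{for all small }r .$$

**Step 6: conclusion.** Take $\Omega=\Omega_n$ and $m=|B_n|$. Given a small $\varepsilon$, define $r$ by $C_1r^{3k-3}=\varepsilon/4$. Lemma 2.2 and (4.10) give
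$$\mathcal E(\varepsilon)\ge c\,\varepsilon^{\frac73+\frac{N-1}{3k-3}}-C\varepsilon^3\ge c'\varepsilon^s .$$
This proves the theorem. ∎

By (4.10), the same domains show that no exponent $\gamma>1/3$ is valid in (3.1) for all smooth domains, in any dimension.

### 4.3 General domains

Here we make $|\nabla u|$ almost constant on a sequence of cubes. In each cube, $B_0$ will essentially consist of layers parallel to $\nabla u$, which is the least favorable orientation.

**Proof of Theorem 4.2.**

**Step 1: the model function.** Take $p=0$, $\rho=1/4$ and $r_j=4^{-j}\rho$. For $j\ge1$, choose a closed cube $K_j$ with sides parallel to the axes, contained in the shell $\{r_{j+1}<|x|<r_j\}$. Let $\beta_j$ be a smooth function supported in that shell and equal to $1$ near $K_j$. Choose $\varepsilon_j>0$ with
$$\omega(\varepsilon_j)+\varepsilon_j\le|K_j|/j . \tag{4.11}$$

Let $n_j$ be such that the side of $K_j$ is a multiple of $2\pi/n_j$. Put
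$$S_j^\pm=K_j\cap\{\pm\sin(n_jx_2)>0\},\qquad Y_j=\frac2{|K_j|}\big(\chi_{S_j^-}-\chi_{S_j^+}\big)e_1 .$$
Integration in $x_1$ turns $\int Y_j\cdot\nabla v$ into integrals over two faces of $K_j$. In these, $v$ is multiplied by functions that tend weakly to zero as $n_j\to\infty$. The trace map $H^1(K_j)\to L^2(\partial K_j)$ is compact, so we can fix $n_j$ such that
$$\Big|\int Y_j\cdot\nabla v\Big|\le\frac1j\|v\|_{H^1}\qquad\text{for all }v\in H^1(\mathbb R^N). \tag{4.12}$$

Define
$$\phi=1+x_1+\sum_{j\ge1}\kappa_j\beta_j(x)\,x_1\sin(n_jx_2).$$
If the $\kappa_j>0$ are small enough, then $\phi$ is positive and of class $C^2$ on $\overline{D(0,2\rho)}$, with $\Delta\phi+\phi\ge1/4$. Let $u_*$ and $f$ be given by Lemma 4.3. On $K_j$, with constants depending on $j$,
$$\nabla\phi=e_1+O(\kappa_j),\qquad|\nabla\phi|^2-1=2\kappa_j\sin(n_jx_2)+O(\kappa_j^2). \tag{4.13}$$

**Step 2: the domain.** We claim that, for any positive numbers $\eta_j$, there is a function $u$ satisfying the hypotheses of Lemma 4.4 and
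$$\|u-u_*\|_{W^{1,1}(D(0,r_j))}\le\eta_j\qquad\text{for all }j\ge1 . \tag{4.14}$$

Starting from $w_0=u_*$, we construct functions $w_j$ with two properties. First, $w_j=u_*$ in $D(0,r_j)$. Second, $\Delta w_j+w_j$ is a finite sum of positive point masses plus a function $f_j$, which is supported in $\overline{D(0,2r_j)}$ and satisfies $0\le f_j\le2f$.

Given $w_j$, let $\nu_j$ be a discretization of $h=f_j\chi_{\{|x|\ge2r_{j+1}\}}$, and let $P=\Phi*(\nu_j-h)$. Fix $\zeta\in C_c^\infty(D(0,2r_{j+1}))$ equal to $1$ on $D(0,r_{j+1})$, and set $w_{j+1}=w_j+(1-\zeta)P$. The new point masses are those of $\nu_j$, and
$$f_{j+1}=f\chi_{D(0,2r_{j+1})}-(\Delta+1)(\zeta P).$$
Since $f\ge1/4$ in $D(0,\rho)$, (4.1) gives $0\le f_{j+1}\le2f$ once the discretization is fine enough. For the same reason, $w_{j+1}-w_j$ can be made as small as we wish in $W^{1,1}(D')$ and in $C^1(\Sigma)$.

With sufficiently small increments, $u=\lim w_j$ exists, satisfies (4.14), and is close to $u_*$ in $C^1(\Sigma)$. Moreover $\Delta u+u=\sum\nu_j$. This measure has finite mass, and its atoms accumulate only at $0$. The claim follows. We take $\Omega=\Omega_u$ and $t=1$.

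**Step 3: conclusion.** For each $j$, choose compact subsets of $S_j^\pm$ of nearly full measure. By (4.13), for small $\kappa_j$ we have $0<\pm(|\nabla\phi|^2-1)<\varepsilon_j/4$ on them. Having fixed the $\kappa_j$, choose the $\eta_j$ small. By (4.14), $u>0$ and the same strict inequalities hold for $g$, outside a set of arbitrarily small measure.

In this way we obtain compact sets $E_j^\pm\subset S_j^\pm\cap\Omega$ such that
$$|E_j^\pm|\ge\tfrac14|K_j|,\qquad 0<\pm g<\varepsilon_j/4\ \text{ on }E_j^\pm,\qquad \Big\|\Big(\frac{\chi_{E_j^-}}{|E_j^-|}-\frac{\chi_{E_j^+}}{|E_j^+|}\Big)\nabla u-Y_j\Big\|\le\frac1j .$$
In particular, $m=|\Omega\cap\{g<0\}|$ lies in $(0,|\Omega|)$. Extend $v_0$ by zero. By (4.12),
$$\langle H\rangle_{E_j^-}-\langle H\rangle_{E_j^+}\ge\langle|\nabla u|^2\rangle_{E_j^-}-\frac2j\|v_0\|_{H^1}\ge\frac12$$
for large $j$. Lemma 2.2 and (4.11) then give
$$\mathcal E(\varepsilon_j)\ge c\,\varepsilon_j^2|K_j|-C\varepsilon_j^3\ge c'j\,\varepsilon_j^2\omega(\varepsilon_j)$$
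for large $j$. ∎

### 4.4 Convergence of nearly optimal designs

Call a family of designs $B_\varepsilon$ *nearly optimal* if $\lambda_\varepsilon(B_\varepsilon)\le\inf_B\lambda_\varepsilon(B)+O(\varepsilon^3)$. By (2.3), this includes the designs that solve the second order problem of [8] to accuracy $O(\varepsilon^3)$.

**Corollary 4.5.** *Let $N\in\{2,3\}$. In every smooth bounded domain, and for every $m$, each nearly optimal family satisfies $|B_\varepsilon\triangle B_0|=O(\varepsilon^\sigma)$ for all $\sigma<1/3$. For every $\sigma>1/3$, there are a domain with analytic boundary and a volume $m$ for which each nearly optimal family satisfies $|B_\varepsilon\triangle B_0|\ge c\,\varepsilon^\sigma$ for small $\varepsilon$.*

**Proof.** Let $E=B_\varepsilon\triangle B_0$. Proposition 3.2 gives $\int_E|g|\ge c|E|^4$. Hölder's inequality gives $\int_EG\le C_\eta|E|^{1-\eta}$ for all $\eta\in(0,1)$. Lemma 2.1 therefore implies
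$$\mathcal E(\varepsilon)+c\,\varepsilon|E|^4\le C_\eta\varepsilon^2|E|^{1-\eta}+C\varepsilon^3 .$$
Dropping the first term gives $|E|\le C\varepsilon^{1/(3+\eta)}$. Dropping the second gives $|E|\ge c\,\varepsilon^{(s-2)/(1-\eta)}$ in a domain from Theorem 4.1 with $7/3<s<3$. It remains to take $\eta$ small and $s$ close to $7/3$. ∎

Two questions are not settled here: whether the endpoint bound $O(\varepsilon^{7/3})$ holds in all smooth three-dimensional domains, and where in $[9/4,7/3]$ the critical exponent lies when $N\ge4$.

## 5 Appendix

Both proofs use the fact that a domain contained in a unit ball has first Dirichlet eigenvalue greater than $1$.

**Proof of Lemma 4.3.** Let $\Psi$ be a solution of $\Delta\Psi+\Psi=0$ in $\mathbb R^N\setminus\{p\}$ that is radial about $p$ and vanishes at radius $\rho$ with positive slope. Let $R$ be its next zero, and let $R'$ be slightly larger. The shell $\rho<|x-p|<R$ has first eigenvalue $1$, so $R>1$.

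Put $c=\frac12\min\phi$. Multiply $\Psi$ by a constant so that $\Psi>\phi+c$ at radius $2\rho$. Let $\Theta$ be a smooth convex function with $\Theta(\sigma)=\sigma_+$ for $|\sigma|\ge c$. Then $0\le\Theta'\le1$ and $\Theta(\sigma)\ge\sigma_+\ge\sigma\Theta'(\sigma)$.

Define $u_*=\phi$ for $|x-p|\le\rho$, $u_*=\Psi$ for $|x-p|\ge2\rho$, and $u_*=\phi+\Theta(\Psi-\phi)$ in between. The definitions agree near the two spheres. In the intermediate region $u_*\ge\phi>0$ and, with $h=\Psi-\phi$,
$$\Delta u_*+u_*=\big(1-\Theta'(h)\big)(\Delta\phi+\phi)+\Theta''(h)|\nabla h|^2+\Theta(h)-h\Theta'(h)\ge0 .$$
The remaining assertions follow from the choice of $\Psi$. ∎

**Proof of Lemma 4.4.** By the implicit function theorem, $\Sigma\cap\{w>0\}$ is the connected region between the sphere of radius $3\rho$ and a graph over $\partial D_*$. The difference $w-\Phi*\nu$ is smooth in $D'$. Hence $w$ is bounded on $\Omega_w$ and tends to $-\infty$ at each atom other than $p$.

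Let $O$ be a component of $\Omega_w$. Then $w$ is a bounded positive solution of $\Delta w+w=0$ in $O$, and it vanishes continuously on $\partial O\setminus\{p\}$. A point has zero capacity. So there are smooth functions $0\le\zeta_i\le1$, vanishing near $p$, such that $\zeta_i\to1$ almost everywhere and $\|\nabla\zeta_i\|\le1$.

Put $w_i=(w-1/i)_+$ in $O$. Then $\zeta_iw_i$ has compact support in $O$, and testing the equation with $\zeta_i^2w_i$ gives
$$\int_O|\nabla(\zeta_iw_i)|^2=\int_O\zeta_i^2ww_i+\int_Ow_i^2|\nabla\zeta_i|^2\le C .$$
It follows that $w\in H^1_0(O)$. Being positive, $w$ is the first eigenfunction of $O$, with eigenvalue $1$. Thus $O$ is not contained in $D(p,3\rho)$, and so it meets the connected set $\Sigma\cap\{w>0\}$. There is therefore only one component. ∎
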